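# The Worst-Case Price of Gradual Release for Locally Private Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan (2024) showed that a randomized response can be relaxed to a larger local privacy budget with no loss of utility. This paper determines how far that guarantee extends to the optimal mechanisms for general linear queries. The *price* of a schedule of budgets $\epsilon_1<\dots<\epsilon_n$ is the factor by which a gradual release must exceed, at some stage, the variance of the best unbiased single release with that stage's budget.

For every schedule, the largest price over all query workloads is $\Theta\big(1+\sum_j\tanh(\epsilon_{j+1}-\epsilon_j)\big)$. For fixed $n$, it tends to $n$ as the first budget and all gaps grow. In that limit, nothing improves on giving each stage its own users. Over all schedules, the largest price for $d$ queries is $\Theta(\log d)$. If each budget may be overdrawn by a factor $1+\delta$, the largest price over all schedules and workloads is $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ as $\delta\to0$. The lower bounds also hold for fully interactive protocols and biased estimators, once the number of users is large enough.

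## 1. Introduction

Local Differential Privacy (LDP) [2] lets a server learn population statistics from records that each user randomizes before sending. It underlies collection tools such as RAPPOR [3]. A user's privacy budget may grow over time, for example when a record ages or when a buyer pays for a more accurate version. The server then wants an accurate estimate at every stage, while everything a user has sent must respect the current budget.

Pan [1] solved this problem for randomized response. Each relaxed output is distributed exactly as a fresh randomized response, and the whole history is as private as the latest output. Randomized response is optimal for a binary attribute [4], so gradual release is free in that case. Pan also notes that the relaxation can be inserted into mechanisms built from randomized response.

However, a mechanism must also choose *what* to randomize, and the best choice depends on the budget. An early report may spend the budget on information that is of little use later. This paper determines how costly that can be.

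### 1.1 Our Result

A *workload* $A$ is a list of $d$ real functions of a record, whose population means are to be estimated in squared Euclidean error. Let $V_A(\epsilon)$ be the least variance of an unbiased $\epsilon$-LDP mechanism, where the variance is taken at the worst data distribution. Given a schedule $\mathcal E=(\epsilon_1<\dots<\epsilon_n)$, we ask for outputs $o_1,\dots,o_n$ with two properties.

**Property 1.1.** For every $i$, the history $o_{\le i}=(o_1,\dots,o_i)$ is $\epsilon_i$-LDP.

**Property 1.2.** For every $i$, the history $o_{\le i}$ yields an unbiased estimate with variance at most $P\cdot V_A(\epsilon_i)$.

The price $\Pi_A(\mathcal E)$ is the infimum of the feasible $P$. It is the factor by which the number of users must grow to compensate for releasing gradually. Put $\Pi(\mathcal E)=\sup_A\Pi_A(\mathcal E)$ and

$$M(\mathcal E)=1+\sum_{j=1}^{n-1}\tanh(\epsilon_{j+1}-\epsilon_j).$$

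We prove four results.

1. **Every schedule (Theorems 3.1 and 4.2).** We have $c_0M(\mathcal E)\le\Pi(\mathcal E)\le M(\mathcal E)$ for an absolute constant $c_0>0$. Thus no constant bounds the price.
2. **Widely spaced budgets (Theorem 4.2).** For fixed $n$, $\Pi(\mathcal E)\to n$ as $\epsilon_1$ and all gaps tend to infinity. Splitting the users into $n$ groups, with no relaxation at all, already achieves $n$.
3. **Extra budget (Theorem 5.1).** If the history may be $(1+\delta)\epsilon_i$-LDP, the supremum of the price over schedules and workloads is $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ as $\delta\to0$.
4. **Number of queries (Theorem 5.2).** The supremum of the price over schedules and workloads of dimension at most $d$ is $\Theta(\log d)$, for $d\ge2$.

All the lower bounds come from one construction (Theorem 4.1). It applies to fully interactive protocols and arbitrary estimators with sufficiently many users. The single releases that these protocols fail to match are assembled from the tools considered in [1]: polychotomous randomized response, one-bit mean estimation, and RAPPOR-style unary encoding.

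### 1.2 Existing Work

Xiao, Tao and Chen [5] introduced collusion-proof perturbation at several retention probabilities. Koufogiannis, Han and Pappas [6] gave a lossless gradual release of the Laplace mechanism, and Andersson et al. [7] treated a large class of additive noise mechanisms. These works, like [1], couple the members of a fixed family of mechanisms.

In the local model, Girgis et al. [9] gave an order-optimal multi-level scheme for distribution estimation with bounded budgets. The closest work is that of Wang et al. [10]. They ask for multi-tier releases whose error is within a constant factor of the best single-tier error, and they construct approximately optimal ones for locally private categorical counts. Our results show that this goal cannot be met for general linear queries. We know of no earlier unbounded lower bound for this problem under LDP.

Independent releases with doubling budgets [8] (see also [7]) work for any mechanism at a constant-factor cost in *budget*. Our results show that no constant factor in *users* can replace it. The upper bound in Theorem 5.1 is a staggered version of doubling.

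Several tools are borrowed:

- The resampling chain in Section 3.1 is the idea behind [5] and [1].
- The weights in Section 3.2 come from the theory of magnitude [13]. In that language, $M(\mathcal E)$ is the magnitude of the set $\{2\epsilon_1,\dots,2\epsilon_n\}$.
- The lower bound uses the matrix deviation inequality [14] and the van Trees inequality [15]. The latter is applied to interactive protocols as in [16].

## 2. Background

### 2.1 Linear Queries under LDP

Records lie in a finite set $\mathcal X$. A workload is a nonconstant map $A:\mathcal X\to\mathbb R^d$, and $A(p)=\mathbb E_{X\sim p}A(X)$. A mechanism $Q(o\mid x)$ has finitely many outputs. It is $\epsilon$-LDP if $Q(o\mid x)\le e^\epsilon Q(o\mid x')$ for all $o,x,x'$.

A decoder $z$ is *unbiased* if $\mathbb E[z(o)\mid x]=A(x)$ for every $x$. Its *variance* is

$$V=\max_p\ \mathbb E_p\|z(o)-A(p)\|^2 .$$

Averaging over $N$ users with independent records from $p$ gives worst-case mean squared error $V/N$. The benchmark $V_A(\epsilon)$ is the infimum of $V$ over unbiased $\epsilon$-LDP mechanisms, and it is nonincreasing in $\epsilon$. Below, an "optimal" mechanism means one within a factor arbitrarily close to $1$ of this infimum.

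**Lemma 2.1.** For any vector $\mu$, we have $V\le\max_x\mathbb E[\|z-\mu\|^2\mid x]$. Equality holds for the *center* $\mu=A(p^*)$, where $p^*$ attains $V$.

*Proof.* For any $\mu$, the variance under $p$ equals $\sum_xp(x)\,\mathbb E[\|z-\mu\|^2\mid x]-\|A(p)-\mu\|^2$. This gives the inequality. For $\mu=A(p^*)$, the derivative of this expression at $p^*$ toward the point mass at $x$ is $\mathbb E[\|z-\mu\|^2\mid x]-V$. It cannot be positive. ∎

Consequently, running a mechanism only with probability $\lambda$ multiplies its variance by at most $1/\lambda$. One decodes as $\mu+(z-\mu)/\lambda$ when it is run, and as $\mu$ otherwise.

### 2.2 Privacy Budget

A *gradual release* is a mechanism satisfying Property 1.1. We write $g_j=\epsilon_{j+1}-\epsilon_j$. The price is always at least $1$, and adding budgets to a schedule cannot decrease it.

Our lower bound allows more general *protocols* [17]. In a protocol, $N$ users write finitely many messages from finite alphabets on a public board. The board, including public coins, determines who speaks next. A message may depend on the board and on the speaker's record and private memory. Let $T_i$ be the board at the end of stage $i$. It is $\epsilon$-LDP if changing one record changes the probability of each of its values by a factor of at most $e^\epsilon$.

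The probability of a value of $T_i$ is a product with one factor for each user's record. Suppose that the records are independent with law $p$ and that $T_i$ is $\epsilon$-LDP. Then the records remain independent given $T_i$, and the posterior $\pi_{k,i}$ of user $k$ satisfies

$$\pi_{k,i}(x)\le e^{\epsilon}p(x).\tag{1}$$

### 2.3 Randomized Response

For a value $a$ in a set of size $q$, let $\bar e(a)\in\mathbb R^q$ be its indicator vector with $1/q$ subtracted from every coordinate. The $\epsilon$-LDP randomized response outputs $a$ with probability $e^\epsilon/(e^\epsilon+q-1)$, and otherwise a uniformly chosen other value. Its output $o$ satisfies

$$\mathbb E\,\bar e(o)=\kappa\,\bar e(a),\qquad 1/\kappa=1+q/(e^\epsilon-1).\tag{2}$$

Binary randomized response also estimates vectors. The next lemma is a finite version of a result of Duchi, Jordan and Wainwright [11].

**Lemma 2.2.** If $\|A(x)\|\le\rho$ for all $x$, there is an unbiased $1$-LDP mechanism with $\|z\|^2\le15d\rho^2$.

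*Proof.* Let $\omega$ be uniform on $\{\pm1\}^d$. The compact convex set $\{\mathbb E[\psi(\omega)\omega]:|\psi|\le1\}$ has support function $\mathbb E|\langle\omega,w\rangle|$, which is at least $\|w\|/\sqrt3$ by Khintchine's inequality. Hence there are functions $|\psi_x|\le1$ with $\mathbb E[\psi_x(\omega)\omega]=A(x)/(\sqrt3\rho)$.

Draw a sign with mean $\psi_x(\omega)$ and apply $1$-LDP randomized response to it, obtaining $o$. Report $(\omega,o)$ and decode as $\sqrt3\rho\coth(1/2)\,o\,\omega$. ∎

## 3. Relaxation of Arbitrary Mechanisms

We first relax one mechanism to all budgets. We then mix such relaxations to serve a whole schedule.

### 3.1 Relaxation of a Single Mechanism

Let $(Q,z)$ be an unbiased $\epsilon$-LDP mechanism with variance $V$ and center $\mu=A(p^*)$. Let $\nu$ be its output distribution under $p^*$. For $\theta>0$, define

$$Q_\theta(\cdot\mid x)=\theta Q(\cdot\mid x)+(1-\theta)\nu,\qquad z_\theta=\mu+(z-\mu)/\theta .$$

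Values $\theta<1$ add noise and values $\theta>1$ remove it. For a target budget $t>0$, we use

$$\theta(\epsilon,t)=\frac{e^t-1}{e^\epsilon-1}\quad(t\le\epsilon),\qquad\theta(\epsilon,t)=\frac{1-e^{-t}}{1-e^{-\epsilon}}\quad(t\ge\epsilon).$$

This is increasing in $t$.

**Lemma 3.1.** For $\theta=\theta(\epsilon,t)$, the pair $(Q_\theta,z_\theta)$ is an unbiased $t$-LDP mechanism with variance at most $V/\theta^2$. For any schedule, these mechanisms can be coupled into a gradual release.

*Proof.* Fix a possible output. Let $l$ and $h$ be its least and greatest probabilities under $Q$, so that $l\le\nu\le h\le e^\epsilon l$ at this output. Under $Q_\theta$, the two extremes differ by $\theta(h-l)$.

If $\theta\le1$, the new minimum is at least $l$. The ratio of the extremes is then at most $1+\theta(e^\epsilon-1)=e^t$. If $\theta\ge1$, the new maximum is at least $h$. The minimum divided by the maximum is then at least $1-\theta(1-e^{-\epsilon})=e^{-t}>0$. So $Q_\theta$ is a valid $t$-LDP mechanism.

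Unbiasedness follows from $\mathbb E_\nu z=\mu$. We also have $\mathbb E_\nu\|z-\mu\|^2=V$, so Lemma 2.1 gives

$$\mathbb E_{Q_\theta}[\|z_\theta-\mu\|^2\mid x]\le\frac{\theta V+(1-\theta)V}{\theta^2}=\frac V{\theta^2}.\tag{3}$$

Finally, put $\theta_i=\theta(\epsilon,\epsilon_i)$ and draw $o_n$ from $Q_{\theta_n}$. Working backward, set $o_i=o_{i+1}$ with probability $\theta_i/\theta_{i+1}$, and otherwise draw $o_i$ afresh from $\nu$. Then $o_i$ has law $Q_{\theta_i}$, and $o_{\le i}$ is a post-processing of $o_i$. ∎

For randomized response with uniform $\nu$, this resampling chain is the relaxation of [1] read in reverse.

Lemma 3.1 also constrains the benchmark. Applied to a mechanism that is optimal at $t$, it gives $V_A(\epsilon)\le V_A(t)/\theta(t,\epsilon)^2$. Direct calculation gives $\theta(\epsilon,t)\theta(t,\epsilon)=e^{-|t-\epsilon|}$. Hence the relaxation of a mechanism that is optimal at $\epsilon$ has, at budget $t$, variance at most

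$$V_A(\epsilon)/\theta(\epsilon,t)^2\le e^{2|t-\epsilon|}\,V_A(t).\tag{4}$$

### 3.2 Continual Release over a Schedule

Set $\tanh g_0=\tanh g_n=1$ and $w_j=(\tanh g_{j-1}+\tanh g_j)/2$. Then $\sum_jw_j=M$, where $M=M(\mathcal E)$.

Put $\beta_{ij}=w_je^{-2|\epsilon_i-\epsilon_j|}$. The identity $e^{-2g}(1+\tanh g)=1-\tanh g$ and induction on $i$ give $\sum_{j<i}\beta_{ij}=(1-\tanh g_{i-1})/2$. Symmetrically, $\sum_{j>i}\beta_{ij}=(1-\tanh g_i)/2$. Therefore $\sum_j\beta_{ij}=1$ for every $i$.

> **Algorithm 1: Gradual release of a workload**
>
> 1. For each $j$, fix a mechanism that is optimal at $\epsilon_j$, with center $\mu_j$.
> 2. The user draws and publishes an index $J$ with $\Pr(J=j)=w_j/M$.
> 3. The user relaxes mechanism $J$ along the schedule by Lemma 3.1. Let $z_{J,i}$ be its decoded output at stage $i$.
> 4. At stage $i$, the server decodes as $\ \sum_j\beta_{ij}\mu_j+(M\beta_{iJ}/w_J)(z_{J,i}-\mu_J)$.

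The index $J$ is independent of the record, so Property 1.1 holds. The decoder is unbiased because $\sum_j\beta_{ij}=1$. By (3) and (4), its second moment about $\sum_j\beta_{ij}\mu_j$ is, for every record, at most

$$\sum_j\frac{M\beta_{ij}^2}{w_j}\,e^{2|\epsilon_i-\epsilon_j|}\,V_A(\epsilon_i)=M\sum_j\beta_{ij}V_A(\epsilon_i)=M\,V_A(\epsilon_i).$$

With Lemma 2.1, this proves the following.

**Theorem 3.1.** For every workload and every schedule, $\Pi_A(\mathcal E)\le M(\mathcal E)\le\min\{n,\ 1+\epsilon_n-\epsilon_1\}$.

## 4. Lower Bound for Gradual Release

We build a workload with $n$ components, such that component $i$ dominates the error at budget $\epsilon_i$. Later components carry too little weight to matter, and earlier components have become cheap to report. A user can contribute substantially to component $i$ only by spending most of $\epsilon_i$ on it, and no budget in the schedule pays for two such contributions. Each user can therefore serve essentially one stage.

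### 4.1 The Workload

Let $n\ge2$, and let $B$ be a parameter that exceeds a large absolute constant. Throughout, $O(\cdot)$ hides absolute constants only. We grant the protocol enlarged budgets $\epsilon_j'=\epsilon_j+\sigma_j$. Define

$$\ell=\epsilon_1/20,\qquad r_j=7\ln B+(\ln n)\min\{1,g_j/\ell\}\quad(j<n).$$

We assume two conditions.

- **(C1)** $\sigma_j+r_j\le g_j$ for all $j<n$.
- **(C2)** $\sum_{j<n}r_j\le\ell$, and $0\le\sigma_j\le\ell$ for all $j$.

In particular, $e^\ell\ge B^{7(n-1)}\ge4nB^2$.

**Blocks.** Let $K=\lceil e^\ell\rceil$ and $D=\lceil\epsilon_n\rceil$, and let $s$ be a power of two in $[e^{4\ell},2e^{4\ell}]$. A *block of level $j$* takes values in

$$\mathcal Y_j=[H_j]\times\mathbb F_s^2,\qquad H_j=\lceil BKe^{\epsilon_j'}/s^2\rceil .$$

Fix $K$ elements $v\in\mathbb F_s$. A block has the $K$ *attributes*

$$f_v(h,y',y'')=(h,\ y'+vy'').$$

Two distinct elements of $\mathcal Y_j$ agree in at most one attribute. Write $m_j=|\mathcal Y_j|$. Each attribute takes $q_j=m_j/s$ values equally often. The definitions give

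$$BKe^{\epsilon_j'}\le m_j\le2BKe^{\epsilon_j'}\le e^{2\epsilon_j},\qquad \frac K{q_j}\le e^{4\ell-\epsilon_j'},\qquad q_j\le\frac{e^{\epsilon_j-\ell}}B.\tag{5}$$

A record $x=(x_{j,c})_{j\le n,\,c\le D}$ consists of $D$ blocks of each level. Let $U$ be the uniform distribution on records. Let $\mathcal P_j$ be the set of distributions $\pi$ with $\pi\le2e^{\epsilon_j'}U$ pointwise.

**Histograms.** Let $\Phi_j(x)$ be the vector with $KD$ slots, in which slot $(c,v)$ holds $(KD)^{-1/2}\,\bar e(f_v(x_{j,c}))$. Thus $\Phi_j$ lists the centered histograms of all level-$j$ attributes. It satisfies $\mathbb E_U\Phi_j=0$ and $\|\Phi_j\|^2=1-1/q_j$. Write $\Phi_j(x)=\sum_c\Phi_{j,c}(x_{j,c})$, where $\Phi_{j,c}$ fills only the slots of block $c$.

**Projection.** At a budget far below $\epsilon_j$, the vector $\Phi_j$ is too expensive to estimate. A random projection removes this obstacle without helping a protocol at stage $j$.

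**Lemma 4.1.** There are an absolute constant $C_1$ and linear maps $G_j$ into dimension $d_j=\lceil C_1nB^2KD\epsilon_j\rceil$ with two properties.

- (a) $G_j$ preserves, up to a factor $1\pm1/B$, the squared norms of all vectors $\Phi_j(x)$, all vectors $\Phi_{j,c}(y)$, and all vectors consisting of some $\bar e(a)$ in a single slot.
- (b) For every $\pi\in\mathcal P_j$, we have $\|G_j\mathbb E_\pi\Phi_j\|\le\|\mathbb E_\pi\Phi_j\|+1/(B\sqrt{nKD})$.

The proof is in Appendix A. Put $A_j=G_j\Phi_j$. Then $\mathbb E_UA_j=0$ and $1-2/B\le\|A_j(x)\|^2\le2$.

**Weights.** Let $t_1=0$, $t_{j+1}=t_j+r_j-3\ln B$, and $W_j=e^{-t_j}/\epsilon_j$. The workload is

$$A=\big(\sqrt{W_1}A_1,\dots,\sqrt{W_n}A_n\big).$$

Its dimension is $\sum_jd_j=O(e^{3\ell}\epsilon_n^2)$, which is at most $e^{\epsilon_1}\epsilon_n^2$.

### 4.2 Single Release

At budget $\epsilon_i$, component $A_j$ has an unbiased estimator whose second moment is at most $S_{ij}$ for every record, as follows.

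| Case | Mechanism | $S_{ij}/(KD)$ |
|---|---|---|
| $0\le\epsilon_j-\epsilon_i\le\ell$ | randomized response on one attribute | $1+O(1/B)$ |
| $\epsilon_j-\epsilon_i>\ell$ | repeated one-bit estimation | $O(nB^2\epsilon_j/\epsilon_i)$ |
| $j<i$ | unary encoding of whole blocks | $O\big((1/K+Be^{\epsilon_j'-\epsilon_i})\,\epsilon_j/\epsilon_i\big)$ |

The weights make the terms with $j\ne i$ negligible. Appendix B verifies the table and proves the next lemma.

**Lemma 4.2.** For every $i$, $V_A(\epsilon_i)\le(1+O(1/B))\,W_iKD$.

### 4.3 Gradual Release

A user who reveals one level-$j$ attribute moves the posterior mean of $A_j$ by about $(KD)^{-1/2}$. The central lemma says that one such move is all a user can supply, in total over all the stages. It is proved in Appendix C.

**Lemma 4.3.** Let $X$ be a random record, and let $T_1,\dots,T_n$ be finite-valued random variables such that $T_i$ is a function of $T_j$ for $i<j$. Suppose that the conditional law $\pi_j$ of $X$ given $T_j$ always lies in $\mathcal P_j$. Then

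$$\sum_{j=1}^n\mathbb E\,\|\mathbb E_{\pi_j}A_j\|^2\le\frac{1+O(1/B)}{KD}.$$

The next lemma, proved in Appendix D, converts small posterior movement into large error.

**Lemma 4.4.** Let $0<\eta\le1/2$. There are a prior on distributions $p$ with $|p/U-1|\le\eta$ and finite constants $J_1,\dots,J_n$, none depending on $N$ or on the protocol, such that the following holds. Every estimator of $A_i(p)$ from $T_i$ has Bayes risk at least $(\mathbb E_U\|A_i\|^2)^2/\mathcal I_i$, where

$$\mathcal I_i=J_i+\sum_{k=1}^N\Big(\mathbb E\,\|\mathbb E_{\pi_{k,i}}A_i\|^2+24\eta\Big).$$

Here $\pi_{k,i}$ is the law of the record of user $k$ given $p$ and $T_i$.

Now take $\eta=1/(nBKD)$ and $N\ge N_0:=BKD\sum_iJ_i$. Suppose that each $T_i$ is $\epsilon_i'$-LDP. By (1), $\pi_{k,i}\in\mathcal P_i$ for every $p$ in the support of the prior. Applying Lemma 4.3 to each user and each such $p$ gives

$$\sum_i\mathcal I_i\le\frac{(1+O(1/B))N}{KD}.$$

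For some stage $i$, the term $\mathcal I_i$ is at most $1/n$ of this sum. At that stage, component $i$ alone contributes Bayes risk at least $(1-O(1/B))\,nW_iKD/N$. Comparing with Lemma 4.2, we obtain the main lower bound.

**Theorem 4.1.** There is an absolute constant $C\ge2$ with the following property. Suppose that $n\ge2$, $B\ge C$, and (C1) and (C2) hold. Then there are a workload $A$ of dimension at most $e^{\epsilon_1}\epsilon_n^2$ and a number $N_0$ such that the following holds for all $N\ge N_0$. For every protocol in which each $T_i$ is $(\epsilon_i+\sigma_i)$-LDP, and for all estimators $\widehat A(T_i)$, there are a stage $i$ and a distribution $p$ with

$$\mathbb E_p\|\widehat A(T_i)-A(p)\|^2\ \ge\ \Big(1-\frac CB\Big)\,n\,\frac{V_A(\epsilon_i)}N .$$

Averaging the decoded outputs of a gradual release is one such protocol. So with $\sigma_j=0$, the theorem gives $\Pi_A(\mathcal E)\ge(1-C/B)n$.

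### 4.4 Arbitrary Schedules

Take $\sigma_j=0$ and write $b=\ln B$. Conditions (C1) and (C2) follow from

$$g_j\ge14b\ \text{ for all }j,\qquad \ell\ge14nb,\qquad(\ln n)\min\Big\{n,\frac{\epsilon_n-\epsilon_1}\ell\Big\}\le\frac\ell2 .\tag{6}$$

**Theorem 4.2.** There is an absolute constant $c_0>0$ such that $c_0M(\mathcal E)\le\Pi(\mathcal E)\le M(\mathcal E)$ for every schedule. For fixed $n$, $\Pi(\mathcal E)\to n$ as $\epsilon_1\to\infty$ and $\min_jg_j\to\infty$.

*Proof.* The upper bounds are Theorem 3.1. For fixed $n\ge2$ and any $B$, condition (6) holds once $\epsilon_1$ and the gaps are large enough. This proves the limit.

For the first claim, fix $B=2C$. Select $\epsilon_1$, and then repeatedly select the first budget that is at least $14b$ above the last selected one. Suppose that $k$ budgets are selected. Since $\tanh g\le\min\{1,g\}$, we have $M(\mathcal E)\le(1+14b)k$. If $k<44$, the bound $\Pi\ge1$ suffices.

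Otherwise put $n'=\lfloor k/22\rfloor\ge2$, and split the largest $2n'$ selected budgets into a lower and an upper half. All of them are at least $14b\cdot20n'$. So each half, as a schedule of length $n'$, meets the first two conditions in (6). One half also meets the third:

- If the upper half starts at $40n'\ln n'$ or above, it has $\ell\ge2n'\ln n'$, which suffices.
- Otherwise the lower half has range below $40n'\ln n'$. For that half, the left side of the third condition is at most $3\ln^2n'\le3n'\le\ell/2$.

Theorem 4.1 now gives $\Pi(\mathcal E)\ge n'/2\ge k/88$. ∎

## 5. Discussion

### 5.1 Extra Budget vs Extra Users

Suppose that Property 1.1 is weakened so that $o_{\le i}$ may be $(1+\delta)\epsilon_i$-LDP, while the benchmark remains $V_A(\epsilon_i)$. Let $\Pi^\delta$ be the supremum of the resulting price over all schedules and workloads.

**Theorem 5.1.** For $0<\delta\le1/40$, we have $\Pi^\delta\ge\delta^{-1}\ln(1/(20\delta))$. Moreover, $\Pi^\delta=(1+o(1))\,\delta^{-1}\ln(1/\delta)$ as $\delta\to0$.

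*Proof.* For the lower bound, take

$$n=1+\Big\lfloor\delta^{-1}\ln\frac1{20\delta}\Big\rfloor,\qquad\epsilon_j=e^{\delta(j-1)}\epsilon_1,\qquad\sigma_j=\delta\epsilon_j .$$

Then $\sigma_j\le\ell$ and $g_j-\sigma_j\ge\delta^2\epsilon_1/2$, while $r_j\le7\ln B+\ln n$. For every $B$, conditions (C1) and (C2) therefore hold once $\epsilon_1$ is large. Hence $\Pi^\delta\ge n$.

For the upper bound, let $0<\zeta<1$ and put

$$R=1+(1-\zeta)\delta,\qquad\Gamma=\Big\lceil\ln\frac{1+\delta}{\zeta\delta}\Big/\ln R\Big\rceil .$$

Each user publishes a uniform residue class modulo $\Gamma$. When the schedule first enters an interval $(R^{k-1},R^k]$ with $k$ in that class, the user independently runs a mechanism that is optimal at $R^k$.

If $\epsilon_i\in(R^{k-1},R^k]$, basic composition bounds the total spent by stage $i$ by

$$\frac{R^k}{1-R^{-\Gamma}}\le\frac{R\,\epsilon_i}{1-\zeta\delta/(1+\delta)}=(1+\delta)\epsilon_i .$$

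Mechanism $k$ has been run with probability $1/\Gamma$. So the variance is at most $\Gamma V_A(R^k)\le\Gamma V_A(\epsilon_i)$. Choosing $\zeta=1/\ln(1/\delta)$ gives $\Gamma=(1+o(1))\,\delta^{-1}\ln(1/\delta)$. ∎

### 5.2 Dependence on the Number of Queries

**Theorem 5.2.** Every workload of dimension $d$ satisfies $\Pi_A(\mathcal E)\le e^2+e(1+\ln(15d))$ for every schedule. For every $d\ge2$, some schedule and some workload of dimension at most $d$ have price $\Omega(\log d)$.

*Proof.* Let $\rho$ be the radius of the smallest ball containing $A(\mathcal X)$. By Lemma 2.1 and Jensen's inequality, $V_A(\epsilon)\ge\rho^2$ for all $\epsilon$. By Lemma 2.2, applied after translating $A$, we have $V_A(\epsilon)\le15d\rho^2$ for $\epsilon\ge1$.

Put the budgets below $1$ in one group. By (4), a single relaxation serves this group within a factor $e^2$. Group the other budgets by the value of $\lfloor\ln(V_A(\epsilon_i)/\rho^2)\rfloor$. There are at most $1+\ln(15d)$ such groups. Each is served within a factor $e$ by one optimal release at its smallest budget. Let each user serve one group, chosen with probability proportional to its factor. The price is then at most the sum of the factors.

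For the lower bound, take $B=2C$, $\epsilon_1=280nb$ and $g_j=14b$. Then (6) holds, and Theorem 4.1 gives price at least $n/2$ in dimension $e^{O(n)}$. Bounded $d$ is covered by $\Pi_A\ge1$. ∎

### 5.3 Scope of the Results

The lower bounds concern worst-case workloads. The hard instances have large budgets and very large domains, and we have not optimized $c_0$ or $C$. They do not conflict with the positive results for particular workloads in [1], [9] and [10].

The upper bounds compare with the best unbiased single release. Algorithm 1 takes the schedule and the optimal mechanisms as input, and we make no claim about the cost of computing those mechanisms. The exact value of $\Pi(\mathcal E)$ at moderate gaps remains open.

## 6. Application

In the data market of [1], one record is sold to several buyers at different budgets. Any coalition of buyers should be held to the largest budget among them. This requirement implies Property 1.1, so our lower bounds apply to such a market. Algorithm 1 meets the requirement when each buyer receives $(J,o_i)$, because the lower-budget outputs are post-processings of that pair.

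The example in [1] has budgets between $0.1$ and $1$. For that range and any stride, Theorem 3.1 shows that every workload can be sold with variance within a factor $1.9$ of the optimum at every level. For the equally spaced schedule $\epsilon_i=i\epsilon/n$, Theorem 4.2 shows that the worst-case factor is $\Theta(\min\{n,1+\epsilon\})$.

## Appendix A. Existence of the Projection

We prove Lemma 4.1. Let $G_j$ have independent $\mathcal N(0,1/d_j)$ entries.

**Property (a).** By the standard $\chi^2$ tail bound, a fixed vector violates (a) with probability at most $2\exp(-d_j/(8B^2))$. The number of listed vectors is at most $m_j^D+Dm_j+DKq_j$, which is at most $e^{3D\epsilon_j}$ by (5). For large $C_1$, property (a) therefore fails with probability at most $1/4$.

**Property (b).** We use the matrix deviation inequality [14, Theorem 1.1], whose Gaussian case is due to Schechtman. It states that there is an absolute constant $C_2$ such that, for every bounded set $\mathcal T$,

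$$\mathbb E\sup_{y\in\mathcal T}\big|\|G_jy\|-\|y\|\big|\le\frac{C_2\,\gamma}{\sqrt{d_j}},\qquad\gamma=\mathbb E\sup_{y\in\mathcal T}|\langle\omega,y\rangle|,$$

where $\omega$ is a standard Gaussian vector.

Take $\mathcal T=\{\mathbb E_\pi\Phi_j:\pi\in\mathcal P_j\}$. For $\lambda>0$, Jensen's inequality and $\|\Phi_j\|\le1$ give

$$e^{\lambda\gamma}\le\mathbb E_\omega\sup_{\pi\in\mathcal P_j}\mathbb E_\pi e^{\lambda|\langle\omega,\Phi_j\rangle|}\le2e^{\epsilon_j'}\,\mathbb E_\omega\mathbb E_Ue^{\lambda|\langle\omega,\Phi_j\rangle|}\le4e^{\epsilon_j'+\lambda^2/2}.$$

Optimizing $\lambda$ yields $\gamma\le\sqrt{2(\epsilon_j'+\ln4)}\le2\sqrt{\epsilon_j}$. If $C_1\ge64C_2^2$, Markov's inequality shows that (b) fails with probability at most $1/4$. So some $G_j$ has both properties. ∎

## Appendix B. Variance of a Single Release

We prove Lemma 4.2. Fix $i$. We first construct an $\epsilon_i$-LDP estimator for each component $A_j$.

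**Case 1: $0\le\epsilon_j-\epsilon_i\le\ell$.** Publish a uniform pair $(c,v)$ and an $\epsilon_i$-LDP randomized response $o$ of $f_v(x_{j,c})$. Place $\sqrt{KD}\,\bar e(o)/\kappa$ in slot $(c,v)$, put zero elsewhere, and apply $G_j$. By (2), this is unbiased for $A_j$.

By (5), $q_j\le e^{\epsilon_i}/B$, so $1/\kappa\le1+2/B$. Lemma 4.1(a) gives $S_{ij}=(1+O(1/B))KD$.

**Case 2: $\epsilon_j-\epsilon_i>\ell$.** Average $\lfloor\epsilon_i\rfloor$ independent runs of the mechanism of Lemma 2.2 for $A_j$. The second moment is at most

$$2+30d_j/\lfloor\epsilon_i\rfloor=O(nB^2KD\,\epsilon_j/\epsilon_i).$$

**Case 3: $j<i$.** We use optimized unary encoding [12] with a budget $\alpha\ge1$. Publish a uniform $c$ and independent bits $I_y$ for $y\in\mathcal Y_j$. The bit $I_y$ equals $1$ with probability $1/2$ if $y=x_{j,c}$, and with probability $1/(e^\alpha+1)$ otherwise. This is $\alpha$-LDP. Rescale the bits affinely to variables $\hat I_y$ with means $\mathbf 1[y=x_{j,c}]$. Then

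$$\sum_y\mathbb E\hat I_y^2=2+\frac{4m_je^\alpha}{(e^\alpha-1)^2}=O(1+m_je^{-\alpha}).$$

The decoder $D\sum_y\hat I_y\,G_j\Phi_{j,c}(y)$ is unbiased for $A_j$. Given $c$, the $\hat I_y$ are independent and only one has nonzero mean, so the cross terms in the second moment vanish. Since $\|G_j\Phi_{j,c}(y)\|^2\le2/D$, the second moment is $O(D(1+m_je^{-\alpha}))$.

Now average $k=\max\{1,\lfloor\epsilon_i/\ln m_j\rfloor\}$ independent runs with $\alpha=\epsilon_i/k$. By (5), $k\ge\epsilon_i/(4\epsilon_j)$. Also, either $m_je^{-\alpha}\le1$ or $\alpha=\epsilon_i$. The second moment of the average is therefore at most

$$2+O\big(D(1+m_je^{-\epsilon_i})\,\epsilon_j/\epsilon_i\big).$$

The term $2$ is absorbed because $D\ge\epsilon_i$. The bound on $m_j$ in (5) now gives the entry in the table.

**Combining the components.** The user publishes an index $j$, drawn with probability $\lambda_j$ proportional to $\sqrt{W_jS_{ij}}$, and runs the mechanism for $A_j$. The server multiplies the result by $\sqrt{W_j}/\lambda_j$ and sets the other components to zero. This is unbiased for $A$, so Lemma 2.1 gives

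$$V_A(\epsilon_i)\le\sum_j\frac{W_jS_{ij}}{\lambda_j}=W_iKD\Big(\sum_j\sqrt{\rho_{ij}}\Big)^2,\qquad\rho_{ij}=e^{t_i-t_j}\,\frac{\epsilon_i}{\epsilon_j}\,\frac{S_{ij}}{KD}.$$

We have $\rho_{ii}=1+O(1/B)$. It remains to show that $\rho_{ij}=O(B^{-2|i-j|})$ for $j\ne i$.

For $j>i$, the definition of $t$ gives

$$t_j-t_i=4(j-i)\ln B+(\ln n)\sum_{k=i}^{j-1}\min\{1,g_k/\ell\}.$$

In Case 1, this gives $\rho_{ij}=O(B^{-4(j-i)})$. In Case 2, the last sum is at least $1$, so $\rho_{ij}=O(B^{2-4(j-i)})$.

For $j<i$, we have $e^{t_i-t_j}=B^{-3(i-j)}\exp(r_j+\dots+r_{i-1})$. The sum in the exponent is at most $\ln K$ by (C2), and at most $\epsilon_i-\epsilon_j'$ by (C1). Hence $\rho_{ij}=O(B^{1-3(i-j)})$.

Each of these bounds is $O(B^{-2|i-j|})$. Summing the geometric series gives $\sum_j\sqrt{\rho_{ij}}=1+O(1/B)$. ∎

## Appendix C. One User Serves One Stage

We prove Lemma 4.3.

**Step 1: one posterior.** Fix $j$ and $\pi\in\mathcal P_j$, and abbreviate $q=q_j$ and $\epsilon'=\epsilon_j'$. Let $p_{c,v}$ be the law of $f_v(x_{j,c})$ under $\pi$. Define

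$$Z_c(x)=\sum_v\big(p_{c,v}(f_v(x_{j,c}))-1/q\big),\qquad S=KD\,\|\mathbb E_\pi\Phi_j\|^2 .$$

The function $Z_c$ depends only on block $(j,c)$, and $\mathbb E_UZ_c=0$. Expanding the definitions gives

$$S=\sum_{c,v}\sum_a\big(p_{c,v}(a)-1/q\big)^2=\sum_c\mathbb E_\pi Z_c .$$

By Cauchy–Schwarz over $v$ and by (5),

$$\sum_c\mathbb E_UZ_c^2\le(K/q)\,S\le e^{4\ell-\epsilon'}S.\tag{7}$$

Two distinct values of a block agree in at most one attribute. Each value has $\pi$-probability at most $2e^{\epsilon'}/m_j$. Therefore

$$Z_c\le1+2Ke^{\epsilon'}/m_j\le1+2/B\le2.\tag{8}$$

**Step 2: small values contribute little.** For $\tau>0$, put $Y=\sum_c\min\{Z_c,\tau\}$ and $\lambda=\epsilon'/(2\tau)$. Under $U$, the summands are independent and have nonpositive means. We have $e^y\le1+y+\tfrac12y^2e^{\lambda\tau}$ for all $y\le\lambda\tau$. Together with Jensen's inequality, this gives

$$e^{\lambda\mathbb E_\pi Y}\le2e^{\epsilon'}\,\mathbb E_Ue^{\lambda Y}\le2e^{\epsilon'}\exp\Big(\tfrac12\lambda^2e^{\epsilon'/2}\sum_c\mathbb E_UZ_c^2\Big).$$

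Take logarithms and use (7) and $\epsilon'\ge20\ell$. We obtain

$$\mathbb E_\pi Y\le3\tau+\frac{\epsilon'e^{4\ell-\epsilon'/2}}{4\tau}\,S\le3\tau+\frac{e^{-5\ell}S}\tau .\tag{9}$$

With $\tau=2$, (8) shows that $\mathbb E_\pi Y=S$, so (9) gives $S\le7$.

From now on, take $\tau=1/(nB)$, which is at least $e^{-\ell}$. Then (9) gives $\mathbb E_\pi Y\le4\tau$. Let $F_{j,c}=\{x:Z_c(x)>\tau\}$. By (8),

$$S\le\frac4{nB}+\Big(1+\frac2B\Big)\sum_c\pi(F_{j,c}).\tag{10}$$

By Chebyshev's inequality and (7),

$$\sum_cU(F_{j,c})\le7e^{4\ell-\epsilon_j'}/\tau^2\le e^{7\ell-\epsilon_j'}.\tag{11}$$

**Step 3: large values exclude one another.** Apply the above to $\pi=\pi_j$ for each $j$, and write $S_j$ for the resulting value of $S$. The set $F_{j,c}$ is determined by $T_j$. Let $L$ be the number of pairs $(j,c)$ with $X\in F_{j,c}$.

Consider distinct blocks $(i,c)$ and $(j,c')$ with $i\le j$. Both sets $F_{i,c}$ and $F_{j,c'}$ are determined by $T_j$, and they depend on different blocks of the record. Since $\pi_j\in\mathcal P_j$ and $U$ is a product measure,

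$$\Pr(X\in F_{i,c}\cap F_{j,c'}\mid T_j)\le2e^{\epsilon_j'}\,U(F_{i,c})\,U(F_{j,c'}).$$

By (11), the sum of these bounds over $c$ and $c'$ is at most $2e^{14\ell-\epsilon_i'}\le2e^{-6\ell}$. Summing over $i\le j$ gives

$$\mathbb E\binom L2\le2n^2e^{-6\ell}\le1/B .$$

Since $L\le1+\binom L2$, we have $\mathbb EL\le1+1/B$. Also $\mathbb EL=\sum_{j,c}\mathbb E\,\pi_j(F_{j,c})$. Summing (10) over $j$ now yields

$$\sum_j\mathbb ES_j\le4/B+(1+2/B)(1+1/B).$$

**Step 4: the projection.** By Lemma 4.1(b),

$$KD\,\|\mathbb E_{\pi_j}A_j\|^2\le\Big(\sqrt{S_j}+\frac1{B\sqrt n}\Big)^2\le\Big(1+\frac1B\Big)S_j+\frac2{nB}.$$

Taking expectations and summing over $j$ proves the lemma. ∎

## Appendix D. From Posterior Means to Estimation Error

We prove Lemma 4.4 by the van Trees argument [15]. For a function $\xi$ on records with $\mathbb E_U\xi=0$ and $\|\xi\|_\infty\le\eta$, put $p_\xi=(1+\xi)U$. Give $\xi$ a smooth density $\Lambda$ on the space of mean-zero functions, supported in this set and with finite Fisher information. The normalized square of a smooth bump function is one such density.

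Each coordinate $\varphi$ of $A_i$ is a mean-zero function, so it is a direction in this space. Write $\partial_\varphi$ for the derivative in that direction. Then $\partial_\varphi\mathbb E_{p_\xi}\varphi=\mathbb E_U\varphi^2$. Define

$$\Psi_\varphi=\partial_\varphi\ln\big(\Lambda(\xi)\Pr\nolimits_\xi(T_i)\big).$$

For any estimator $\hat\varphi(T_i)$, integration by parts gives

$$\mathbb E\big[(\hat\varphi-\mathbb E_{p_\xi}\varphi)\,\Psi_\varphi\big]=\mathbb E_U\varphi^2 .$$

Sum over the coordinates and apply Cauchy–Schwarz. The Bayes risk for $A_i(p)$ is then at least $(\mathbb E_U\|A_i\|^2)^2\big/\sum_\varphi\mathbb E\Psi_\varphi^2$.

The product form of the transcript probability gives

$$\Psi_\varphi=\partial_\varphi\ln\Lambda(\xi)+\sum_{k=1}^N\mathbb E_{\pi_{k,i}}\Big[\frac\varphi{1+\xi}\Big].$$

Given $\xi$, each term of the sum over $k$ has mean $\mathbb E_U\varphi=0$. Two different terms are also uncorrelated. Indeed, the records are independent given $T_i$, so the product of terms $k$ and $k'$ is the conditional expectation of $\frac\varphi{1+\xi}(X_k)\,\frac\varphi{1+\xi}(X_{k'})$. That variable has mean zero.

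Hence, with $J_i=\sum_\varphi\mathbb E(\partial_\varphi\ln\Lambda)^2$,

$$\sum_\varphi\mathbb E\Psi_\varphi^2=J_i+\sum_{k=1}^N\mathbb E\,\Big\|\mathbb E_{\pi_{k,i}}\Big[\frac{A_i}{1+\xi}\Big]\Big\|^2 .$$

Finally, $\|A_i\|\le2$ and $|1/(1+\xi)-1|\le2\eta$. Removing the denominator therefore changes each norm by at most $4\eta$. So each squared norm is at most $\|\mathbb E_{\pi_{k,i}}A_i\|^2+16\eta+16\eta^2$, and $16\eta+16\eta^2\le24\eta$. The right side is thus at most $\mathcal I_i$. ∎
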